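\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\IR{{\mathbb R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\bx{{\bf x}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\centerline{\Large\bf Random and Systematic Scan for Many}
\medskip
\centerline{\Large\bf Attractive-Repulsive Particles}
\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\bigskip
\begin{quote}
\noindent{\bf Abstract:}
We study componentwise MCMC for $n$ particles in the plane, with attracting potential $c_1|x|$ and pair repulsion $c_2/r$. When $c_1c_2\log n$ is below a small absolute constant, we prove that the random-scan Gibbs sampler brings the unlabelled configuration to equilibrium from any start in $O(\log n)$ sweeps, which is optimal. In contrast, for all $c_1,c_2>0$, every algorithm which moves the particles one at a time in a fixed cyclic order, each move preserving the target, needs $\Omega\big((c_1c_2n)^{1/4}(1+c_1c_2)^{-1/2}\big)$ sweeps from its worst start, even after time averaging. For Gibbs updates and bounded $c_1c_2$, the unlabelled configuration is also this slow. Under the same smallness condition as for random scan, we give polynomial upper bounds for two fixed-order algorithms. If the attraction is rounded off at the scale of the particle cloud, the factor $\log n$ can be dropped from that condition, so the separation holds at a fixed temperature.
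\end{quote}

\section{Introduction}

Markov chain Monte Carlo (MCMC) began as a way to simulate interacting particles by moving each of them in turn \cite{metropolis}. Jiang, Liu, Lou, Rosenthal, Shangguan, Wang and Wu \cite{source} asked how long such an algorithm takes when the particles are attracted to the origin and repel each other at long range. They obtained explicit bounds for three particles in a square and for one particle in the plane, and left larger systems open. Here we treat $n$ particles in the plane. At weak coupling the number of sweeps turns out to be logarithmic in $n$ if the particles are picked at random. If they are picked in turn, it is at least a power of the size of the cloud, however the individual moves are designed.

\subsection{Background about Scan Order}

Let $\Pi$ be a probability density on configurations $\bx=(x_1,\dots,x_n)$. A {\it componentwise} algorithm changes a single $x_i$ at each step, by a rule which leaves $\Pi$ stationary. The {\it Gibbs} rule redraws $x_i$ from its conditional distribution. Under {\it random scan} the index $i$ is chosen uniformly at every step, while under {\it systematic scan} it cycles through $1,\dots,n$. In both cases we call $n$ steps a {\it sweep}. Writing $X_t$ for the state after $t$ steps, we measure convergence by
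$$
d(k)=\sup_{\bx}\,\sup_S\,\big|\P(X_{kn}\in S\mid X_0=\bx)-\Pi(S)\big| .
$$
Most quantities of interest do not depend on how the particles are numbered. We therefore also use $\bar d(k)\le d(k)$, in which $S$ ranges only over {\it symmetric} sets, i.e.\ sets invariant under renumbering.

Roberts and Rosenthal \cite{rr15} and He et al.\ \cite{he} constructed Gibbs samplers for which the two scans differ by polynomial factors. Gaitonde and Mossel \cite{gm} determined how much smaller the spectral gap of a systematic scan can be, and Sun and Ye \cite{sunye} found a related slowdown for cyclic coordinate descent. Those lower bounds concern specific update rules on specially chosen examples. Ours concerns a physical model, and holds for all update rules.

\subsection{The Attractive-Repulsive Model}

The model of \cite{source} has density proportional to $\exp(-c_1\sum_i|x_i|-c_2\sum_{i<j}|x_i-x_j|^{-1})$, for distinct points $x_i\in\IR^2$. After rescaling space by $c_1$, only the {\it coupling} $\beta=c_1c_2$ remains. We take $n\ge3$ and consider the slightly larger family
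\begin{equation}\label{model}
\Pi(\bx)=Z^{-1}e^{-H(\bx)},\qquad
H(\bx)=\sum_i V(x_i)+\beta\sum_{i<j}\frac1{|x_i-x_j|},\qquad V(x)=\sqrt{a^2+|x|^2},
\end{equation}
where
$$
R=\max(1,\sqrt{\beta n}),\qquad 0\le a\le R,\qquad L=1+\log\frac{R}{\max(1,a)} .
$$
The particles form a cloud of radius of order $R$. The model of \cite{source} is the case $a=0$, and then $L\le2\log n$ for $\beta\le1$. When $a=R$, the tip of the potential is rounded off and $L=1$.

Our upper bounds require $\beta L$ to be small. To interpret this, note that for large $R$ the equilibrium density computed in Section~\ref{s:three} is of order $L/\beta$ at unit distance from the origin. Neighbouring particles there have interaction energy of order $\sqrt{\beta L}$. So the condition asks that neighbours interact weakly, although the total repulsion felt by a particle is of order $R$.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. In particular they do not depend on $n$, $\beta$ or $a$.

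\subsection{Background about Entropy Inequalities}

Let $E_i$ be conditional expectation under $\Pi$ given all particles other than $x_i$. For $F\ge0$ and $G\in L^2(\Pi)$, put
$$
\Ent F=\Pi[F\log F]-\Pi[F]\log\Pi[F],\quad
\Ent_iF=\Ent F-\Ent E_iF,\quad
\Var_iG=\Pi[(G-E_iG)^2].
$$
A Gibbs update of $x_i$ turns a density $F$ (relative to $\Pi$) into $E_iF$. By convexity of $\Ent$, we have:

\paragraph{Proposition 1:} If $\Ent F\le A\sum_i\Ent_iF$, then one random-scan Gibbs step multiplies $\Ent F$ by at most $1-1/(An)$.

\medskip
To handle the labels we use the spectral gap \cite{ds} and the logarithmic Sobolev inequality \cite{ly} for random transpositions.

\paragraph{Proposition 2:} Let $G$ be a real function on the symmetric group with its uniform measure, and let $\mathcal T=n^{-1}\sum_{i<j}\E[(G-G\circ\tau_{ij})^2]$, where $\tau_{ij}$ swaps $i$ and $j$. Then $\Var G\le C\mathcal T$ and $\Ent G^2\le C(\log n)\mathcal T$.

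\medskip
For singular long-range repulsion, recent functional inequalities which are uniform in $n$ \cite{bm,rosenzweig,glnw} are proved in mean-field scalings, which correspond here to $\beta$ of order $1/n$. At fixed temperature, G\"obel et al.\ \cite{gobel} prove optimal mixing of block dynamics for repulsive potentials that decay exponentially. Boursier and Lebl\'e \cite{bl} prove decay of correlations for the planar logarithmic gas at high temperature. These results do not apply to \eqref{model} in our range of $\beta$.

\subsection{Organisation of the Paper}

Section~2 states our results for random scan. Section~3 gives lower bounds for systematic scan, including for the time averages controlled by shift-coupling. Section~4 gives a polynomial upper bound for systematic scan. All proofs are in Section~5.

\section{Random Scan: Logarithmic Convergence}

Our first result says that at weak coupling, the entropy of the unlabelled system splits among the particles as it would if they were independent, up to a factor of two.

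\medskip\noindent{\bf Theorem 1.} There is an absolute constant $\gamma_0\in(0,1]$ such that if $\beta L\le\gamma_0$, then:

\noindent{\bf (a)} every bounded symmetric $F\ge0$ satisfies $\ \Ent F\le2\sum_i\Ent_iF$;

\noindent{\bf (b)} every bounded $F\ge0$ and every $G\in L^2(\Pi)$ satisfy
$$\Ent F\le C(\log n)\sum_i\Ent_iF,\qquad \Var G\le C\sum_i\Var_iG .$$

\medskip\noindent{\bf Theorem 2.} If $\beta L\le\gamma_0$, then the random-scan Gibbs sampler satisfies, for all $k\ge1$,
$$
1-e^{2k}/n\ \le\ \bar d(k)\ \le\ 3n\,e^{-k/5},\qquad d(k)\le3n\,e^{-ck/\log n}.
$$

\medskip
So the unlabelled configuration converges in $\Theta(\log n)$ sweeps, and the labelled one in $O(\log^2n)$ sweeps. For instance, with a million particles and $\beta L\le\gamma_0$, we have $\bar d(98)<0.01$.

\medskip\noindent{\bf Remark.} The proof of Theorem~1 reduces to two particles, with the others held fixed. This is in the spirit of the Bochner method \cite{cdp} and of trickle-down theorems \cite{oppenheim,chenliu}. The required two-particle inequality would be exact if $1-e^{-\beta/|x|}$ were positive definite, by ideas of Kondratiev, Kuna and Ohlerich \cite{kko} and Cryan, Guo and Mousa \cite{cgm}. It is not positive definite. The resulting error is governed by the conditional density of a particle, which is typically of order $R^{-2}$ but can be of order one inside a gap in the cloud. Worst-case bounds therefore lose too much. Our main step is to bound the error on average, under an arbitrary symmetric distribution. We use a mean value inequality, related to Thoma's isotropic averaging \cite{thoma}, at a radius chosen where the configuration is not crowded.

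\section{Systematic Scan: Lower Bounds}

In this section $\beta$ need not be small. Since $\Pi$ is symmetric, all fixed orders are equivalent. Let
$$k_*=(\beta n)^{1/4}(1+\beta)^{-1/2}.$$

\noindent{\bf Theorem 3.} Let $\beta>0$. Suppose step $t$ uses a Markov kernel which preserves $\Pi$ and moves only the particle $i\equiv t\pmod n$. The kernels are otherwise arbitrary. If $1\le k\le ck_*$, then there are a set $S$ with $\Pi(S)\le2e^{-cn}$ and a starting state from which
$$\P(X_t\in S\text{ for all }t\le kn)\ge1-e^{-n}.$$
In particular $d(k)\ge1-3e^{-cn}$, and from this state
$$
\Big\|\frac1k\sum_{j=1}^k\P(X_{jn}\in\cdot)-\Pi\Big\|_{TV}\ge1-3e^{-cn}.
$$

The last quantity is the one bounded by shift-coupling in \cite{rr97,source}. Theorem~3 covers every Metropolis--Hastings proposal, however long its jumps, as well as non-reversible moves. The reason is that the cloud is nearly incompressible. While a block of consecutive labels is being updated, the other particles stand still, so the block must refill almost the same region that it vacated.

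The set $S$ refers to labels, so one might hope that symmetric quantities are unaffected. For the Gibbs sampler this is not the case.

\medskip\noindent{\bf Theorem 4.} For all $\epsilon,\beta_0>0$ there is $c'=c'(\epsilon,\beta_0)>0$ such that, if $\beta\le\beta_0$, the systematic-scan Gibbs sampler has $\bar d(k)\ge1-\epsilon$ whenever $1\le k\le c'(\beta n)^{1/4}$.

\medskip
For example, take $a=0$ and $c_1c_2=\gamma_0/(2\log n)$. The unlabelled Gibbs sampler then needs $\Theta(\log n)$ sweeps under random scan, but $\Omega((n/\log n)^{1/4})$ under systematic scan. With $a=R$ and the fixed coupling $\beta=\gamma_0$, the comparison is $\Theta(\log n)$ against $\Omega(n^{1/4})$.

\medskip\noindent{\bf Remark.} The proofs start from an exact sample of $\Pi$, renumbered so that the particles in one region come first. From there, random scan keeps the unlabelled configuration exactly in equilibrium forever. The systematic-scan Gibbs sampler drives it out of equilibrium.

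\section{Systematic Scan: A Polynomial Upper Bound}

At weak coupling, the loss from using a fixed order is at most polynomial. This holds for Gibbs updates, and also for a componentwise Metropolis--Hastings algorithm like the one used for the square in \cite{source}, which needs no conditional sampling.

\medskip\noindent{\bf Theorem 5.} Let $\beta L\le\gamma_0$. Consider systematic scan with either Gibbs updates, or Metropolis--Hastings updates with independent proposals from $Q(x)=e^{-|x|/R}/(2\pi R^2)$. Then one sweep has norm at most $1-c/n^2$ on the mean-zero functions in $L^2(\Pi)$, and
$$d(k)\le2^{-\lfloor ck/n^7\rfloor}.$$

\noindent{\bf Remark.} The exponents in Theorems~3 and~5 are far apart, and we do not claim that either is sharp. We have not computed $\gamma_0$, and we prove no upper bound when $\beta L>\gamma_0$.

\section{Theorem Proofs}

Put $\gamma=\beta L$, $g(x)=1/|x|$ and $\psi=e^{-\beta g}$. For a collection $\zeta$ of at most $n$ points, identified with its counting measure, let
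$$\Phi_\zeta=V+\beta\,g*\zeta,\qquad \nu_\zeta=e^{-\Phi_\zeta}\Big/\int e^{-\Phi_\zeta}.$$
Thus a Gibbs update draws from $\nu_\zeta$, where $\zeta$ consists of the other particles. The average of $\Phi_\zeta$ over $\{|x|\le R\}$ is at most $2R+2\beta n/R\le4R$. So Jensen's inequality gives
\begin{equation}\label{crude}
\nu_\zeta\le R^{-2}e^{4R-\Phi_\zeta}.
\end{equation}

We use the Poisson kernel $p_r(x)=r/(2\pi(|x|^2+r^2)^{3/2})$, a probability density with Fourier transform $e^{-r|\xi|}$. It satisfies $p_r*p_{r'}=p_{r+r'}$, $\ p_r/4\le p_{2r}\le2p_r$, and $p_r*g=g_r:=(|x|^2+r^2)^{-1/2}$. Also $g-g_r=2\pi\int_0^rp_u\,du$, which gives
\begin{equation}\label{poisson}
g-g_r\ge\pi r\,p_r,\qquad \int_0^1p_u(\xi)\,du\ge c\min(|\xi|^{-1},|\xi|^{-3}).
\end{equation}
For a kernel $q$, write $q[h,h']=\iint q(x-y)h(x)h'(y)\,dx\,dy$ and $q[h]=q[h,h]$. We say $q$ has {\it spectral density} $\sigma$ if $q(x)=\int\sigma(\xi)e^{i\xi\cdot x}d\xi$, in which case $q[h]=\int\sigma|\hat h|^2$. The kernel $e^{-u|x|}$ has spectral density $p_u$.

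\subsection{Proof of Theorem 1 (a)}

We use two lemmas, which are proved at the end of this subsection. Let $r_j=2^j/L$ and
$$
\kappa_\zeta(z,y)=R^{-2}+\sum_{j\ge0}2^{-j}\,\one\{(p_{r_j}*\zeta)(z)\le12L/\beta\}\ p_{r_j}(z-y).
$$

\paragraph{Lemma 1.} Let $\zeta$ have at most $n$ points.

\noindent{\bf (a)} For every $\beta>0$, we have $\nu_\zeta(z)\le C$ when $|z|\ge R/2$.

\noindent{\bf (b)} If $\gamma\le1$, then for all $z$,
$$
\nu_\zeta(z)\le C\int\kappa_\zeta(z,y)\nu_\zeta(y)\,dy,\qquad
\kappa_\zeta\le2L^2,\qquad
\sum_{y\in\zeta}\kappa_{\zeta\setminus y}(z,y)\le CL/\beta .
$$

\paragraph{Lemma 2.} We can write $1-\psi=q+s$, where $q$ has spectral density at least $c\beta|\xi|^{-1}e^{-\beta|\xi|}$, and $c\beta^2p_\beta\le s\le C\beta^2p_\beta$.

\bigskip
By Lemma~1(b), $\nu_\zeta\le CL^2$. Splitting the integral at distance $1/L$, we get
\begin{equation}\label{weak}
(1-\psi)*\nu_\zeta\le\beta\,g*\nu_\zeta\le C\gamma\le1/4,
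\end{equation}
provided $\gamma_0$ is small. Lemma~2 gives $\int s\le C\beta^2$ and $1\le C(\psi+s)$. It also gives
\begin{equation}\label{L2}
\|p_r*h\|_2^2\le\frac{C}{\beta r}\,q[h]\quad(r\ge\beta),\qquad
\|s*u\|_2^2\le C\beta^2s[u]\quad(u\ge0).
\end{equation}
The first bound follows from Plancherel's theorem and $e^{-2r|\xi|}\le e^{-\beta|\xi|}/(r|\xi|)$. The second follows from $p_\beta*p_\beta\le2p_\beta$.

Replacing $F$ by $F+\epsilon$, we may assume $F$ is bounded away from zero. Let $E_{12}$ be conditional expectation given $x_3,\dots,x_n$, and put
$$\Delta=\Ent_1F=\Pi[F\log(F/E_1F)],\qquad \Delta'=\Ent E_2F-\Ent E_{12}F .$$
Steps 1--3 will show that
\begin{equation}\label{two}
\Delta'\le\Big(1+\frac1{2n}\Big)\Delta,
\end{equation}
and Step 4 deduces the theorem. We use the elementary inequality
\begin{equation}\label{hell}
A\log(A/B)\ge A-B+(\sqrt A-\sqrt B)^2\qquad(A,B>0).
\end{equation}

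\noindent{\bf Step 1: two particles.} Fix $\zeta=\{x_3,\dots,x_n\}$ and write $\nu=\nu_\zeta$. The conditional density of $(x,y)=(x_1,x_2)$ is
$$\Pi_\zeta(x,y)=N^{-1}\psi(x-y)\nu(x)\nu(y),$$
where $1/2\le N\le1$ by \eqref{weak}. Let $F_\zeta=F/E_{12}F$ and $f(x)=E_2F_\zeta$. By symmetry $E_1F_\zeta=f(y)$. Let $\E$ denote integration over $\zeta$ against $(E_{12}F)\,d\Pi$. Then \eqref{hell} gives
\begin{equation}\label{start}
\Delta-\Delta'=\E\,\Pi_\zeta\Big[F_\zeta\log\frac{F_\zeta}{f(x)f(y)}\Big]
\ge\E\Big[\mathcal H+1-\Pi_\zeta[f(x)f(y)]\Big],
\end{equation}
where $\mathcal H=\Pi_\zeta[(\sqrt{F_\zeta}-\sqrt{f(x)f(y)})^2]$.

Put $b=\int f\nu$ and $h=(f-b)\nu$. Since $\Pi_\zeta[f(x)]=1$, \eqref{weak} shows that $1/2\le b\le2$. Since $\int h=0$, we have $\psi[h]=-q[h]-s[h]$. Expanding $\Pi_\zeta[(f(x)-b)(f(y)-b)]=\psi[h]/N$ therefore yields
$$
1-\Pi_\zeta[f(x)f(y)]=(1-b)^2+N^{-1}\big(q[h]+s[|h|]-4s[h_+,h_-]\big).
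$$
Let $\varphi=\sqrt f-\sqrt b$ and $u=\varphi^2\nu$, so that $0\le u\le|h|$. We have $(f-b)_+\le\varphi^2+2\sqrt b\,|\varphi|$ and $(f-b)_-\le\min(b,2\sqrt b\,|\varphi|)$. Hence
$$(f(x)-b)_+(f(y)-b)_-\le3b\,\big(\varphi(x)^2+\varphi(y)^2\big),$$
and so $s[h_+,h_-]\le12\,s[u,\nu]$. Setting
$$\mathcal G=\mathcal H+(1-b)^2+q[h]+s[|h|],\qquad \mathcal W=s[u,\nu]<\infty,$$
we obtain from \eqref{start} that
\begin{equation}\label{GW}
\Delta-\Delta'\ge\E[\mathcal G-96\,\mathcal W].
\end{equation}
All four terms of $\mathcal G$ are non-negative.

\medskip\noindent{\bf Step 2: the error term.} We have $\mathcal W=\int(s*u)(z)\nu(z)\,dz$. By Lemma~1(b), together with $b\nu=f\nu-h$ and $\int h=0$,
$$
\nu(z)\le C\int\kappa_\zeta(z,y)f(y)\nu(y)\,dy+CM(z),\qquad M=\sum_{j\ge0}2^{-j}|p_{r_j}*h| .
$$
As $r_j\ge1/L\ge\beta$, \eqref{L2} gives $\|M\|_2^2\le C(L/\beta)q[h]$ and $\|s*u\|_2^2\le C\beta^2s[|h|]$. So $\int(s*u)M\le C\sqrt\gamma\,\mathcal G$, and
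\begin{equation}\label{W1}
\mathcal W\le C\sqrt\gamma\,\mathcal G+C\iint w_\zeta(x,y)\,u(x)f(y)\nu(y)\,dx\,dy,
\end{equation}
where $w_\zeta(x,y)=\int s(x-z)\kappa_\zeta(z,y)\,dz\le C\gamma^2$.

Insert $1\le C(\psi+s)(x-y)$ into the double integral. Because $f\nu\le2\nu+|h|$, the part containing $s$ is at most $C\gamma^2s[u,f\nu]\le C\gamma^2(\mathcal W+\mathcal G)$. The part containing $\psi$ is at most $C\,\Pi_\zeta[w_\zeta\,\varphi(x)^2f(y)]$. Now
$$
\varphi(x)\sqrt{f(y)}=\Big(\sqrt{f(x)f(y)}-\sqrt{F_\zeta}\Big)+\Big(\sqrt{F_\zeta}-\sqrt{f(y)}\Big)+(1-\sqrt b)\sqrt{f(y)} .
$$
The first and third terms contribute at most $C\gamma^2(\mathcal H+(1-b)^2)\le C\gamma^2\mathcal G$. For small $\gamma_0$, \eqref{W1} thus becomes
\begin{equation}\label{W2}
96\,\mathcal W\le\mathcal G+C\,\Pi_\zeta\Big[w_\zeta\big(\sqrt{F_\zeta}-\sqrt{f(y)}\big)^2\Big].
\end{equation}

\noindent{\bf Step 3: symmetrisation.} Combining \eqref{GW} and \eqref{W2},
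$$\Delta'-\Delta\le C\,\Pi\Big[w_\zeta(x_1,x_2)\big(\sqrt F-\sqrt{E_1F}\big)^2\Big].$$
Both $\Pi$ and the squared factor are symmetric in $\eta=\{x_2,\dots,x_n\}$. So we may replace $w_\zeta(x_1,x_2)$ by its average over the choice of the second particle. By the last bound of Lemma~1(b), this average is
$$
\frac1{n-1}\sum_{y\in\eta}w_{\eta\setminus y}(x_1,y)\le\frac{C\beta^2}{n}\cdot\frac L\beta=\frac{C\gamma}n
$$
for {\it every} configuration. By \eqref{hell}, $\Pi[(\sqrt F-\sqrt{E_1F})^2]\le\Delta$. This proves \eqref{two} for small $\gamma_0$.

\medskip\noindent{\bf Step 4: all particles.} Let $F_t=\exp\big(t\sum_j(E_j-I)\big)F$. This function is symmetric and has the same upper and lower bounds as $F$. Write $\Delta_t,\Delta'_t$ for the corresponding quantities, and let
$$D_t=\Pi[(F_t-E_1F_t)\log(F_t/E_1F_t)].$$
Then $D_t\ge\Delta_t$ by Jensen's inequality, and $\frac d{dt}\Ent F_t=-nD_t$. By symmetry,
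$$
\frac d{dt}\Delta_t=-D_t+(n-1)\Big(\Pi[E_2F_t\,\log(F_t/E_1F_t)]-\Delta_t\Big).
$$
Since $E_1(F_t/E_1F_t)=1$, the variational formula for entropy gives
$$
\Pi[E_2F_t\,\log(F_t/E_1F_t)]\le\Ent E_2F_t-\Ent E_1E_2F_t\le\Delta'_t,
$$
where the last step uses $E_{12}E_1E_2=E_{12}$. By \eqref{two}, $\frac d{dt}\Delta_t\le-D_t/2$. Hence $2n\Delta_t-\Ent F_t$ is non-increasing.

Only constants are fixed by every $E_j$, because $\Pi$ is equivalent to Lebesgue measure. So $F_t\to\Pi[F]$ in $L^2$ by the spectral theorem, and $\Ent F_t\to0$. It follows that $\Ent F\le2n\Delta=2\sum_i\Ent_iF$. \qed

\begin{proof}[Proof of Lemma 1]
Write $\nu,\Phi$ for $\nu_\zeta,\Phi_\zeta$. The bounds on $\nu(z)$ are immediate if $\nu(z)<R^{-2}$. Otherwise $\Phi(z)\le4R$ by \eqref{crude}, and we claim that for $0<r\le2R$,
\begin{equation}\label{mv}
\nu(z)\le2\,(p_r*\nu)(z)\,\exp\Big(4r+2r\log_+\frac{4R}{\max(r,V(z))}-\pi\beta r\,(p_r*\zeta)(z)\Big).
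\end{equation}
Let $\tilde p$ be $p_r$ conditioned on $\{|y|\le4R\}$. The discarded mass is at most $r/(4R)\le1/2$, so $\tilde p\le(1+r/(2R))p_r\le2p_r$. Using $\beta(g_r*\zeta)(z)\le\Phi(z)\le4R$ and \eqref{poisson},
$$
\beta(\tilde p*g*\zeta)(z)\le\beta(g_r*\zeta)(z)+2r\le\beta(g*\zeta)(z)+2r-\pi\beta r\,(p_r*\zeta)(z).
$$
Next,
$$\tfrac12\big(V(z+y)+V(z-y)\big)\le\sqrt{V(z)^2+|y|^2}\le V(z)+\min\big(|y|,|y|^2/V(z)\big).$$
Split the integral over $y$ at $|y|=\max(r,V(z))$, and use $p_r(y)\le r/(2\pi|y|^3)$. This gives
$$(\tilde p*V)(z)\le V(z)+2r+2r\log_+\frac{4R}{\max(r,V(z))}.$$
Adding the two estimates and applying Jensen's inequality to $\tilde p*e^{-\Phi}$ proves \eqref{mv}. Part (a) is the case $r=1$.

For (b), suppose $r\ge1/L$. Then $\max(r,V(z))\ge\max(1,a)/L$, so the first two terms of the exponent in \eqref{mv} total at most $8rL$. Let $j$ be the first index with $(p_{r_j}*\zeta)(z)\le12L/\beta$. This condition holds whenever $r_j\ge R$, since $n/R^2\le1/\beta$. So $r_j\le2R$, and \eqref{mv} applies with $r=r_j$. If $j=0$, the exponent is at most $8$. If $j\ge1$, then
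$$(p_{r_j}*\zeta)(z)\ge\tfrac14(p_{r_{j-1}}*\zeta)(z)>3L/\beta,$$
and the exponent is at most $(8-3\pi)2^j\le-2^j$. In both cases $\nu(z)\le C2^{-j}(p_{r_j}*\nu)(z)$, which proves the first bound.

The second bound follows from $p_{r_j}\le L^2/(2\pi)$. For the third, fix $j$. If the $j$th indicator in $\kappa_{\zeta\setminus y}(z,y)$ equals one for some $y\in\zeta$, then $(p_{r_j}*\zeta)(z)\le12L/\beta+L^2\le13L/\beta$. The whole sum is therefore at most $n/R^2+26L/\beta\le27L/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
By scaling we may take $\beta=1$. With $t=|x|$, let
$$q_0(t)=\int_0^2(1-u/2)e^{-ut}\,du=\frac1t-\frac{1-e^{-2t}}{2t^2}.$$
We check that $q_0(t)\le1-e^{-1/t}$. For $t\le1$, convexity with $q_0(0)=1$ and $q_0(1)<0.57$ gives $1-q_0(t)\ge0.43\,t\ge t/e\ge e^{-1/t}$. For $t\ge1$, we have
$$1-e^{-1/t}\ge\frac1t-\frac1{2t^2}+\frac1{8t^3}\ge q_0(t),$$
since $4te^{-2t}\le1$. Expanding at infinity also shows that $1-\psi-q_0\le Cp_1$.

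By \eqref{poisson}, $q_0$ has spectral density at least $c(1+|\xi|^{-1})e^{-|\xi|}$. That of $p_1$ is $(2\pi)^{-2}e^{-|\xi|}$. So $q=q_0-c''p_1$ and $s=1-\psi-q$ have the stated properties for a small absolute $c''>0$.
\end{proof}

\subsection{Proof of Theorem 1 (b)}

We first show that
\begin{equation}\label{swap}
\Pi[(G-G\circ\tau_{12})^2]\le C(\Var_1G+\Var_2G).
\end{equation}
Fix $\zeta=\{x_3,\dots,x_n\}$ and work in $L^2(\Pi_\zeta)$, subtracting a constant so that $\Pi_\zeta[G]=0$. By \eqref{weak}, the law of $x_1$ given $x_2$ is within $1/4$ of $\nu_\zeta$ in total variation. The associated Markov operator thus shrinks oscillations by a factor $1/2$. Being self-adjoint, it has norm at most $1/2$ on mean-zero functions. Hence $\langle E_1G,E_2G\rangle\le\frac12\|E_1G\|\,\|E_2G\|$, and so $\|E_1G\|^2\le2\|E_1G-E_2G\|^2$. This gives $\|G\|\le C(\|G-E_1G\|+\|G-E_2G\|)$. As $\Pi_\zeta$ is symmetric, \eqref{swap} follows.

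Let $\bar F$ be the average of $F$ over all renumberings. Then $\Ent F$ equals $\Ent\bar F$ plus the mean entropy of $F$ over the renumberings of a configuration. The functional $\sum_i\Ent_i$ is convex and invariant under renumbering, so part (a) gives $\Ent\bar F\le2\sum_i\Ent_iF$. By Proposition~2 and \eqref{swap}, the other term is at most $C(\log n)\sum_i\Var_i\sqrt F$. Finally $\Var_i\sqrt F\le\Ent_iF$ by \eqref{hell}.

For the variance, apply (a) to $1+\epsilon\bar G$ with $G$ bounded, and let $\epsilon\to0$. This gives $\Var\bar G\le2\sum_i\Var_i\bar G$. Then argue as above with the first inequality of Proposition~2, and extend to $L^2(\Pi)$ by density. \qed

\subsection{Proof of Theorem 2}

Let $t_0=\lceil kn/5\rceil$. Except with probability $ne^{-k/5}$, every particle is updated by time $t_0$. Condition on a sequence of $t_0$ indices for which this happens. List the positions at time $t_0$ as $Y_1,\dots,Y_n$, in the order of their last updates. By \eqref{crude}, the density of $Y_l$ given the whole past is at most $e^{4R-V(y)}\prod_{l'<l}\psi(y-Y_{l'})$. So the joint density is at most $e^{4Rn-H}$.

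As $Z\le(2\pi)^n$ and $R\le\sqrt n$, the density $F$ of $X_{t_0}$ relative to $\Pi$ is at most $e^{6Rn}$. Hence $\Ent F\le6n^{3/2}$, and the same holds for $\bar F$. The chain commutes with renumbering, so on symmetric sets we may replace $F$ by $\bar F$, which then stays symmetric. Theorem~1(a), Proposition~1 and Pinsker's inequality give
$$\bar d(k)\le ne^{-k/5}+\sqrt{3n^{3/2}}\,e^{-(kn-t_0)/(4n)}\le3ne^{-k/5}.$$
Using Theorem~1(b) instead gives the bound on $d(k)$.

For the lower bound, the number of particles never updated in $k$ sweeps has mean $n(1-1/n)^{kn}\ge ne^{-2k}$, and variance at most its mean. By Chebyshev's inequality, with probability at least $1-e^{2k}/n$ some particle still occupies one of the starting points. This event is symmetric and $\Pi$-null. \qed

\subsection{Proof of Theorem 3}\label{s:three}

We may assume $k_*\ge1$, so that $R^2=\beta n$. Note that $k_*\le n^{1/4}$. Let $\mu=n^{-1}\sum_i\delta_{y_i}$, where $y_i=x_i/R$. The first lemma, proved below, is an energy estimate of a standard kind (cf.\ \cite{ps,chm}).

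\paragraph{Lemma 3.} There is a radial probability density $\mu_*$, at least $c$ on $\{|y|\le5/4\}$, and a symmetric set $\mathcal R$ with $\Pi(\mathcal R^c)\le e^{-4n}$, such that on $\mathcal R$,
$$|\mu(f)-\mu_*(f)|\le C_f/k_*\qquad\text{for all }f\in C_c^\infty(\IR^2).$$
Here $C_f$ depends only on $f$.

\medskip
Let $D_\delta$ be the disc with centre $(1,0)$ and radius $\delta$, and let $B_\delta=R\,D_\delta$.

\paragraph{Lemma 4.} Let $0<\delta\le1/4$ and $\epsilon>0$. There is $c_*=c_*(\delta,\epsilon)>0$ such that, for $1\le k\le c_*k_*$, there are an integer $m\ge c\delta^2n$ and an initial distribution with the following property. For any algorithm as in Theorem~3, with probability at least $1-e^{-n}$, at least $(1-\epsilon)m$ of the particles $1,\dots,m$ lie in $B_\delta$ at every time $t\le kn$.

\begin{proof}
Fix smooth functions with $\one_{D_{\delta/4}}\le f_0\le\one_{D_{\delta/2}}\le f\le\one_{D_\delta}$, and let $m=\lceil n\mu_*(f_0)/2\rceil\ge c\delta^2n$. Since $1/k_*\le c_*$, for small $c_*$ every configuration in $\mathcal R$ has at least $m$ particles in $B_{\delta/2}$.

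Draw a sample from $\Pi$ and list its particles in $B_{\delta/2}$ first, keeping the relative order within both groups. The resulting law of $X_0$ is at most $2^n\Pi$. Every step preserves $\Pi$, so
$$\P(X_t\notin\mathcal R\text{ for some }t\le kn)\le2^n(kn+1)e^{-4n}\le e^{-n}.$$
Suppose the chain stays in $\mathcal R$. Let $A_t=\sum_{i\le m}f(y_i)$ and $T_t=\sum_{i\le n}f(y_i)$ at time $t$, so that $A_0=m$. During the first $m$ steps of a sweep, $T_t-A_t$ is constant. During the other steps, $A_t$ is constant. Hence $A_t-A_0$ is a sum of at most $k$ differences $T_{t'}-T_{t''}$, each at most $2nC_f/k_*$ in absolute value. Therefore $A_t\ge m-2C_fc_*n\ge(1-\epsilon)m$ for small $c_*$.
\end{proof}

To prove the theorem, take $\delta=1/4$ and $\epsilon=1/2$. Let $S$ be the event that at least half of the particles $1,\dots,m$ lie in $B_{1/4}$. By Lemma~4, from some starting state the chain stays in $S$ with probability at least $1-e^{-n}$.

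The disc $D_{1/2}$ lies in a sector of angle $\pi/3$, so $\mu_*(D_{1/2})\le1/6$. Apply Lemma~3 to a function between $\one_{D_{1/4}}$ and $\one_{D_{1/2}}$. For $k_*$ large, it shows that on $\mathcal R$ at most a quarter of all the particles lie in $B_{1/4}$. Under $\Pi$ the numbering is uniformly random. So Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\Pi(S)\le e^{-m/8}+e^{-4n}\le2e^{-cn}$. \qed

\begin{proof}[Proof of Lemma 3]
Let $\alpha=a/R\in[0,1]$ and $v(y)=\sqrt{\alpha^2+|y|^2}$. Then
$$H=nR\Big(\mu(v)+\tfrac12\iint_{y\ne y'}g(y-y')\,d\mu\,d\mu\Big).$$
The probability density $\sigma_t(y)=\one_{|y|<t}/(2\pi t\sqrt{t^2-|y|^2})$ of a charged disc has potential $g*\sigma_t=t^{-1}\arcsin\min(1,t/|y|)$; see \cite{landkof}. Define
$$\lambda(t)=\frac{2t}\pi\Big(\arctan\frac t\alpha+\frac{\alpha t}{\alpha^2+t^2}\Big),$$
with $\lambda(t)=t$ if $\alpha=0$. For $\alpha>0$, integrating the arctangent term by parts gives
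\begin{equation}\label{abel}
\int_0^r\frac{\lambda(t)\,dt}{\sqrt{r^2-t^2}}=\frac{2\alpha r^2}\pi\int_0^r\frac{dt}{(\alpha^2+t^2)\sqrt{r^2-t^2}}=\frac{r^2}{\sqrt{\alpha^2+r^2}},
\end{equation}
and the outer equality is clear for $\alpha=0$. We have $0<\lambda(t)\le t$, and $\lambda(t)\ge0.8\,t$ for $t\ge1$. So $\int_0^{t_*}\lambda=1$ for some $t_*\in[\sqrt2,2]$.

Let $\mu_*=\int_0^{t_*}\lambda(t)\sigma_t\,dt$. Then $\mu_*\ge c$ on $\{|y|\le5/4\}$, and
\begin{equation}\label{mustar}
2\pi\mu_*(y)\le\one_{|y|\le2}\log(4/|y|).
\end{equation}
Let $U=g*\mu_*$ and $\chi=v+U-v(0)-U(0)$. By \eqref{abel}, the radial derivative of $\chi$ vanishes for $|y|<t_*$ and is non-negative beyond. As $v(0)+U(0)\le1+\pi$, we get $\chi\ge\max(0,|y|-5)$, with $\chi=0$ on the support of $\mu_*$. Up to an additive constant,
$$H=nR\big(\mu(\chi)+\mathcal F/2\big),\qquad \mathcal F=\iint_{y\ne y'}g(y-y')\,d(\mu-\mu_*)\,d(\mu-\mu_*).$$
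If the $y_i$ are independent with law $\mu_*$, then $\mu(\chi)=0$ and $\mathcal F$ has mean $-\mu_*(U)/n\le0$. So by Jensen's inequality and \eqref{mustar},
\begin{equation}\label{Zlow}
\int e^{-nR(\mu(\chi)+\mathcal F/2)}\,dy_1\cdots dy_n\ge e^{-n\int\mu_*\log\mu_*}\ge e^{-Cn}.
\end{equation}
Now split $g=g^\flat+(2\pi/R)\phi$, where $g^\flat(y)=\int_0^Re^{-u|y|}du$ and $\phi$ is a probability density. Let $\mathcal N=g^\flat[\mu-\mu_*]\ge0$, with the diagonal included. Using $g^\flat(0)=R$, and dropping the non-negative terms involving $\phi$,
$$\mathcal F\ge\mathcal N-R/n-(4\pi/R)\,\mu(\phi*\mu_*).$$
By Jensen's inequality and \eqref{mustar}, $e^{2\pi\phi*\mu_*}\le1+\phi*(4g\one_{|y|\le2})$. Hence $\int e^{-R\chi+2\pi\phi*\mu_*}\le C$. Together with \eqref{Zlow}, this gives
$$\Pi[e^{nR\mathcal N/2}]\le e^{Cn+R^2/2}\le e^{C(1+\beta)n}.$$
Since $(1+\beta)/R=k_*^{-2}$, Markov's inequality shows that $\mathcal R=\{\mathcal N\le Ck_*^{-2}\}$ has $\Pi(\mathcal R^c)\le e^{-4n}$ for large $C$. Finally, by \eqref{poisson} the spectral density of $g^\flat$ is at least $c\min(|\xi|^{-1},|\xi|^{-3})$. So $|\mu(f)-\mu_*(f)|\le C_f\sqrt{\mathcal N}$ by the Cauchy--Schwarz inequality.
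\end{proof}

\subsection{Proof of Theorem 4}

We may assume $\epsilon<1$, and it suffices to prove $\bar d(k)\ge1-5\epsilon$. By Lemma~1(a), there is an absolute $\rho>0$ such that every $\nu_\eta$ gives mass at most $1/4$ to the intersection of $B_{1/4}$ with any disc of radius $\rho$. Put
$$\theta=\tfrac14e^{-\beta_0/\rho},\qquad \delta=\epsilon\theta,\qquad B=B_\delta,\qquad S=\{\bx:\nu_{\bx}(B)\ge\theta\},$$
where $\nu_\bx$ is formed from all $n$ particles. The set $S$ is symmetric. By rotation invariance $\Pi[\nu_\bx(B)]\le\delta$, so $\Pi(S)\le\epsilon$.

For small $c'$, we can apply Lemma~4 with $k+1$ sweeps, and also $e^{-n}\le\epsilon$ since $n\ge k_*^4$. So for some $i\le m$, particle $i$ lies in $B$ at the end of sweep $k+1$ with probability at least $1-2\epsilon$. Its position was drawn at time $kn+i$ from $\nu_\eta$, where $\eta$ denotes the other particles at that time. Thus $\nu_\eta(B)$ has mean at least $1-2\epsilon$, and $\P(\nu_\eta(B)\ge1/2)\ge1-4\epsilon$. On this event, for any point $x$,
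$$\nu_{\eta\cup x}(B)\ge\int_B\psi(z-x)\nu_\eta(z)\,dz\ge\tfrac14e^{-\beta/\rho}\ge\theta .$$
Hence $\P(X_{kn+i}\in S)\ge1-4\epsilon$. The state $X_{kn+i}$ arises from $X_i$ by $k$ sweeps in the order $i+1,\dots,n,1,\dots,i$. A cyclic renumbering turns this into the usual order and leaves $S$ unchanged. So $\bar d(k)\ge1-5\epsilon$. \qed

\subsection{Proof of Theorem 5}

By Lemma~1(b) and \eqref{crude}, $\nu_\zeta(x)\le\min(CL^2,e^{4R-|x|})\le CL^2e^{-|x|/R}$. So $Q/\nu_\zeta\ge\delta:=c/(n\log^2n)$. An accepted Metropolis--Hastings move from $x$ has density
$$\nu_\zeta(y)\min\Big(\frac{Q(x)}{\nu_\zeta(x)},\frac{Q(y)}{\nu_\zeta(y)}\Big)\ge\delta\,\nu_\zeta(y),$$
as in \cite{mt}, and the minimum is a positive semidefinite kernel in $(x,y)$. So the update $K_i$ of particle $i$ is self-adjoint and positive, with $I-K_i\ge\delta(I-E_i)$. The same is true for the Gibbs update $K_i=E_i$.

We follow the telescoping argument of \cite{gm}. Let $\Pi[G_0]=0$, $G_i=K_iG_{i-1}$ and $e_i=\|G_{i-1}\|^2-\|G_i\|^2$. The spectral theorem gives $\|G_i-G_{i-1}\|^2\le e_i$ and $\delta\Var_iG_{i-1}\le e_i$. Therefore
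$$\Var_iG_0\le2\|G_0-G_{i-1}\|^2+2\Var_iG_{i-1}\le2n\sum_je_j+2e_i/\delta .$$
Summing over $i$ and using Theorem~1(b), we get $\|G_0\|^2\le Cn^2(\|G_0\|^2-\|G_n\|^2)$. This is the norm bound.

It remains to allow an arbitrary start. After one Gibbs sweep, the density relative to $\Pi$ is at most $e^{6Rn}$, as in the proof of Theorem~2. For Metropolis--Hastings, run $k_0=\lceil\delta^{-1}\log(20n)\rceil\le Cn^2$ sweeps. These use at most $Cn^3$ independent proposals from $Q$. By a union bound, with probability at least $0.9$ every particle has accepted a move, all proposals have norm at most $Cn$, and all are at least $c/n^3$ apart. On this event $H\le Cn^5$, and each particle sits at one of its $k_0$ proposals. The law restricted to this event therefore has density at most $k_0^n\prod_iQ(x_i)\,\one\{H\le Cn^5\}\le e^{Cn^5}\Pi(\bx)$.

In both cases the norm bound now gives $d(k_1)\le1/4$ for some $k_1\le Cn^7$. The result follows from the standard inequality $d(jk_1)\le(2d(k_1))^j$. \qed

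\end{document}
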